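# A Short Convergence Proof for Collaborative Extremum Seeking, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper concerns a theorem of Menon and Baras on extremum seeking coupled to dynamic average consensus. The theorem asserts local exponential convergence to an $O(\omega_c+\epsilon+a_c)$ neighborhood of a nondegenerate local minimizer of the welfare function, for small dither frequency $\omega_c$, gain $\epsilon$ and dither amplitude $a_c$. It is false as printed and needs three corrections: $\epsilon/a_c$ must be bounded, the admissible gain must depend on the initial consensus state, and a sign in the hypothesis on the consensus algorithm must be repaired. A short, self-contained proof of the corrected theorem is given, using no averaging or singular perturbation theorem. The proof shows that each dither period performs one inexact step of gradient descent. Counterexamples show that none of the three corrections can be dropped.**

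## I. Introduction

Consider $n$ agents, where agent $i$ chooses an action $u_i\in\mathbb R$ and measures a utility $f_i(u)$ that depends on all the actions. The agents have no model of the utilities, and can talk only to their neighbors in a graph. They wish to solve

$$\min_{u\in\mathbb R^n} W(u),\qquad W=\sum_{i=1}^n f_i. \tag{P}$$

In the scheme of Menon and Baras [1], each agent estimates $W(u)/n$ by dynamic consensus and feeds the estimate to an extremum seeking loop. The scheme has three small parameters: a frequency $\omega_c$, a gain $\epsilon$ and an amplitude $a_c$.

Let $u^*$ be a nondegenerate local minimizer of $W$. The main result of that paper, [1, Theorem 2], states that each small $\omega_c$ admits thresholds $\epsilon^*,a_c^*$ with the following property. If $\epsilon<\epsilon^*$, $a_c<a_c^*$, and the actions start near $u^*$, then from any initial consensus state they converge exponentially to an $O(\omega_c+\epsilon+a_c)$ neighborhood of $u^*$.

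The proof is omitted in [1], which refers to the method of Krstić and Wang [2]. That method freezes the fast dynamics, averages what remains, and locates and linearizes an equilibrium of the averaged system. An averaging theorem then produces a stable periodic orbit, and a singular perturbation theorem restores the fast dynamics. The later analyses [3], [4] for dynamic plants also combine averaging or Lie bracket approximation with singular perturbations, and the distributed scheme of [5] is analyzed by averaging. Problem (P) is also treated in the dissertation [6], whose full text was not available to us.

Closest to our argument are works that estimate the solutions directly. The idea of expanding a solution over one period and reading the result as a gradient step is taken from Michalowsky and Ebenbauer [7] and from Grushkovskaya, Zuyev and Ebenbauer [8]. They use needle variations and Volterra series, respectively; see [9] for Lie bracket schemes with dynamic plants. For static maps, averaging theorems are also avoided in [10], by a time-delay transformation, and in [11], where the bound for the scalar problem already involves the ratio of gain to amplitude.

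The main contribution here is a proof based on two observations. First, once the utilities are cut off away from $u^*$, the actions move slowly whether or not they converge. The consensus error can therefore be bounded in advance, for all time, and no joint stability analysis of two time scales is needed. Second, the ripple that an integrator adds to its action is, to leading order, orthogonal to every dither. A first-order Taylor expansion then exhibits the gradient step, and a geometric series finishes the proof. No result of [1]–[11] is used.

The neighborhood obtained (Theorem 1) has radius of order

$$\Delta=\Big(1+\frac{\epsilon}{a_c}\Big)(\omega_c+\epsilon+a_c),$$

provided that $\Delta$, the initial action error, and $\epsilon\omega_c$ times the size of the initial consensus state are small. This gives [1, Theorem 2] with three corrections (Corollary 1):

1. the ratio $\epsilon/a_c$ is bounded, by any constant fixed in advance;
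2. the threshold $\epsilon^*$ depends on the size of the initial consensus state;
3. a sign in the hypothesis on the consensus gain is repaired.

A second contribution is to show that the printed statement is false without any one of them. In other respects we assume less than [1]. The utilities need only be $C^2$, and the conditions $2\omega_i\ne\omega_j$ and $\omega_i\ne\omega_j+\omega_k$ on the dither frequencies are not needed.

Section II treats the consensus algorithm, and Section III proves convergence. Section IV contains the counterexamples, on which the convergence proof does not depend. Section V concludes.

*Notation*

The Euclidean norm is $|\cdot|$, the all-ones vector is $\mathbf 1$, and $D^+$ is the upper right derivative. We write $J=W/n$ and $h=\epsilon+a_c$. Unless stated otherwise, the constants $C,c,C_1$ and those in $O(\cdot)$ are independent of $\omega_c,\epsilon,a_c$, of time, and of the initial state. The value of $C$ may change from line to line.

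## II. Tracking by Dynamic Average Consensus

Let $L_I,L_P$ be Laplacians of the communication graph, not necessarily symmetric, so that $L_I\mathbf 1=L_P\mathbf 1=0$. Put $Q=I+\rho L_P$, where $\rho\in\mathbb R$. The consensus algorithm of [12], [1] with input $r(t)\in\mathbb R^n$ is

$$\dot z=Mz+\begin{bmatrix}r\\0\end{bmatrix},\qquad z=\begin{bmatrix}x\\ \lambda\end{bmatrix},\qquad M=\begin{bmatrix}-Q&-L_I^T\\ L_I&0\end{bmatrix}. \tag{1}$$

**Assumption 1:** $\operatorname{rank}L_I=n-1$ and $Q+Q^T$ is positive definite.

The second condition is the one actually used in the proof of [1, Theorem 1]. The printed condition is discussed in Section IV-C.

The component of $\lambda$ in $\ker L_I^T=(\operatorname{range}L_I)^\perp$ is constant and does not affect $x$. We discard it, and regard (1) and $M$ as acting on $\mathcal S=\mathbb R^n\times\operatorname{range}L_I$. The next lemma uses the usual eigenvector argument for saddle point matrices [13] and the usual shift to the quasi-steady state [14].

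**Lemma 2.1:** Under Assumption 1, $M$ is Hurwitz on $\mathcal S$. The equilibrium $Gr:=-M^{-1}(r,0)$ of (1) has $x$-component $\frac1n(\mathbf 1^Tr)\mathbf 1$. There are $\sigma>0$ and a norm $\|\cdot\|\ge|\cdot|$ on $\mathcal S$ such that, for every $C^1$ input, $\zeta=z-Gr$ satisfies

$$D^+\|\zeta\|\le-2\sigma\|\zeta\|+C|\dot r|. \tag{2}$$

*Proof:* Let $z=(x,\lambda)$ be a complex eigenvector of $M$ on $\mathcal S$, with eigenvalue $s$. If $x=0$, then $L_I^T\lambda=0$ and so $\lambda=0$. Hence $x\ne0$, and $(\operatorname{Re}s)|z|^2=-\operatorname{Re}(\bar x^TQx)<0$.

At an equilibrium $L_Ix=0$, so $x=\alpha\mathbf 1$ and $Qx=x$. Multiplying the first block row of (1) by $\mathbf 1^T$ gives $n\alpha=\mathbf 1^Tr$.

For small $\sigma$, the formula $\|\zeta\|=\sup_{t\ge0}e^{2\sigma t}|e^{Mt}\zeta|$ defines a norm in which $\|e^{Mt}\|\le e^{-2\sigma t}$. Since $\dot\zeta=M\zeta-G\dot r$, this gives (2). ■

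## III. Convergence of Collaborative Extremum Seeking

The scheme of [1] consists of (1) together with

$$r=f(u),\qquad \dot{\hat u}_i=-\epsilon\omega_cK_i\nu_ix_i,\qquad u_i=\hat u_i+a_c\bar a_i\nu_i. \tag{3}$$

Here $f=(f_1,\dots,f_n)$, $\nu_i(t)=\sin(\omega_it+\phi)$ and $\omega_i=\omega_c\bar\omega_i$. The numbers $K_i,\bar a_i,\bar\omega_i>0$ are fixed, and the $\bar\omega_i$ are distinct with rational ratios. The dithers thus have a common period $T=T_0/\omega_c$, with $T_0$ fixed. Throughout, $\omega_c,\epsilon,a_c\in(0,1]$.

**Assumption 2:** Each $f_i$ is $C^2$, $\nabla W(u^*)=0$, and $\nabla^2W(u^*)$ is positive definite.

The next two lemmas hold under Assumption 1 and the following condition, which a cutoff will supply:

$$f\text{ is }C^2,\text{ and } J \text{ and the first and second derivatives of } f \text{ are bounded on }\mathbb R^n. \tag{B}$$

Under (B) the system is globally Lipschitz, so its solutions exist for all $t\ge0$. Let $\tilde x=x-J(u)\mathbf 1$ be the consensus error. It is the $x$-component of $\zeta$.

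**Lemma 3.1:** For all sufficiently small $\omega_c$, every solution satisfies

$$|\tilde x(t)|\le\|\zeta(t)\|\le\|\zeta(0)\|e^{-\sigma t}+C\omega_ch. \tag{4}$$

*Proof:* By (3) and (B),

$$|\dot r|\le C|\dot u|\le C\omega_c(a_c+\epsilon|x|)\le C\omega_c(h+\|\zeta\|).$$

For small $\omega_c$, (2) therefore gives $D^+\|\zeta\|\le-\sigma\|\zeta\|+C\omega_ch$. Integrating yields (4). ■

Now put

$$I_k=[kT,(k+1)T],\qquad \eta_k=\epsilon\omega_c\int_{I_k}|\tilde x|\,dt,\qquad \Gamma=\frac{T_0}{2}\operatorname{diag}(K_i\bar a_i).$$

**Lemma 3.2:** Let $p=\hat u(kT)$ and $p^+=\hat u((k+1)T)$. Then

$$u(t)=p+O(h+\eta_k)\qquad(t\in I_k), \tag{5}$$

$$p^+=p-\epsilon a_c\Gamma\nabla J(p)-b+O(\epsilon h^2+\epsilon\eta_k), \tag{6}$$

where $b_i=\epsilon\omega_cK_i\int_{I_k}\nu_i\tilde x_i\,dt=O(\eta_k)$.

*Proof:* For $t\in I_k$, integrating (3) gives

$$\hat u_i(t)=p_i-\epsilon\omega_cK_i\int_{kT}^t\nu_iJ(u)\,ds+O(\eta_k), \tag{7}$$

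and at $t=(k+1)T$ the last term is exactly $-b_i$. Since $J$ is bounded and $\omega_cT=T_0$, this proves (5).

Hence $J(u)=J(p)+O(h+\eta_k)$ on $I_k$. Inserting this in (7) gives $u=p+d+O(\epsilon h+\eta_k)$, where

$$d_j(t)=a_c\bar a_j\nu_j(t)-\epsilon\omega_cK_jJ(p)\int_{kT}^t\nu_j\,ds=O(h).$$

As $J$ and $\nabla J$ are Lipschitz,

$$J(u)=J(p)+\nabla J(p)^Td+O(h^2+\eta_k). \tag{8}$$

The second term of $d_j$ is the ripple. It is a combination of a constant and $\cos(\omega_jt+\phi)$, and both are orthogonal to $\nu_i$ on $I_k$, also when $j=i$. Distinct dithers are orthogonal as well. Thus

$$\int_{I_k}\nu_i\,dt=0,\qquad \omega_c\int_{I_k}\nu_id_j\,dt=\begin{cases}\frac12T_0a_c\bar a_i,&j=i,\\ 0,&j\ne i.\end{cases}$$

Inserting (8) in (7) at $t=(k+1)T$ now gives (6). ■

It remains to iterate this gradient step. The effect of the initial consensus state is measured by

$$\beta=\epsilon\omega_c\big(1+|x(0)|+|\lambda(0)|\big).$$

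**Theorem 1:** Under Assumptions 1 and 2, there are $\delta\in(0,1]$ and $c,C>0$ with the following property. If $\Delta$, $\beta$ and $|\hat u(0)-u^*|$ are at most $\delta$, then the solution of (1), (3) exists for all $t\ge0$ and satisfies

$$|u(t)-u^*|\le C\big(|\hat u(0)-u^*|+\beta\big)e^{-c\,\epsilon a_c\omega_ct}+C\Delta. \tag{9}$$

*Proof:* Write $|v|_\Gamma=|\Gamma^{-1/2}v|$. Choose a ball $\mathcal B=\{p:|p-u^*|_\Gamma\le R\}$ on which the eigenvalues of $H(p)=\Gamma^{1/2}\nabla^2J(p)\Gamma^{1/2}$ lie in some interval $[m,m']$ with $m>0$. Multiply $f$ by a smooth compactly supported function equal to $1$ on $\mathcal B$, so that (B) holds. It suffices to prove (9) for this modified system. Indeed, for small $\delta$, (9) keeps $u(t)$ in $\mathcal B$, where the two systems agree.

Put $\gamma=\epsilon a_c$ and $q=1-m\gamma$. Since $\omega_c+h\le\Delta\le\delta$, we may assume that Lemma 3.1 applies, that $e^{-\sigma T}\le\frac14$, and that $\gamma m'\le\frac12$. In particular $q\ge\frac12$.

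The map $p\mapsto p-\gamma\Gamma\nabla J(p)$ fixes $u^*$. Its Jacobian in the coordinates $\Gamma^{-1/2}p$ is the symmetric matrix $I-\gamma H(p)$, so it is $q$-Lipschitz on $\mathcal B$ in the norm $|\cdot|_\Gamma$. Also, $\epsilon\omega_c\|\zeta(0)\|=O(\beta)$ because $f$ is now bounded, so (4) gives

$$\eta_k\le C(\beta4^{-k}+\epsilon\omega_ch). \tag{10}$$

Let $R_k=|\hat u(kT)-u^*|_\Gamma$, and note that $\epsilon h(h+\omega_c)=\gamma\Delta$. By (6) and (10),

$$R_{k+1}\le qR_k+C_1(\beta4^{-k}+\gamma\Delta)\qquad\text{whenever }R_k\le R.$$

Since $\sum_{j<k}q^{k-1-j}4^{-j}\le4q^k$, it follows that

$$R_k\le q^k(R_0+4C_1\beta)+C_1\Delta/m \tag{11}$$

as long as $R_0,\dots,R_{k-1}\le R$. For small $\delta$ the right side of (11) is at most $R$, so (11) holds for all $k$ by induction.

Finally, for $t\in I_k$, (5), (10) and (11) give

$$|u(t)-u^*|\le Cq^k(R_0+\beta)+C\Delta.$$

As $q^k\le2q^{t/T}\le2e^{-m\gamma\omega_ct/T_0}$, this is (9). ■

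**Corollary 1** ([1, Theorem 2], corrected)**:** Let Assumptions 1 and 2 hold, and fix any $\kappa>0$. There are $\omega_c^*,a_c^*>0$, and for each $x(0),\lambda(0)$ there is $\epsilon^*>0$, with the following property. If

$$\omega_c<\omega_c^*,\qquad a_c<a_c^*,\qquad \epsilon<\epsilon^*,\qquad \epsilon\le\kappa a_c,\qquad |\hat u(0)-u^*|\le\delta,$$

then $u(t)$ converges exponentially to the ball about $u^*$ of radius $C(1+\kappa)(\omega_c+\epsilon+a_c)$. Here $\delta$ and $C$ are as in Theorem 1.

*Proof:* Take $\omega_c^*=a_c^*=\delta/(3+3\kappa)$ and $\epsilon^*=\omega_c^*/(1+|x(0)|+|\lambda(0)|)$. Then $\Delta,\beta\le\delta$, and (9) applies. ■

Unlike those in [1], the thresholds $\epsilon^*$ and $a_c^*$ do not depend on the chosen $\omega_c$.

## IV. Necessity of the Corrections

We show that each correction is needed, even when the other two are in force.

### A. Gain vs. Dither Amplitude

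Plant dynamics are known to bias extremum seeking [15]. In the following example, the consensus dynamics shift the phase of the ripple, and the resulting drift does not shrink with $a_c$.

Take $n=2$, $\rho=0$, $\phi=0$, $K_i=\bar a_i=1$, $\bar\omega=(1,3)$, $T_0=2\pi$, and

$$L_I=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad f_1=J+u_1,\qquad f_2=J-u_1,\qquad J(u)=2-e^{-|u|^2/4}. \tag{12}$$

Condition (B) holds. So do all the hypotheses of [1, Theorem 2], with $u^*=0$ and any rational $\omega_c$. Moreover $J\ge1$ and $|\nabla J(u)|\le\frac12\min(1,|u|)$.

**Proposition 1:** For (12), there is $\delta_0\in(0,1]$ such that, if $\omega_c\le\delta_0$ and $a_c\le\epsilon\le\delta_0\omega_c$, then every solution satisfies

$$\limsup_{t\to\infty}|u(t)|\ge\frac{\epsilon\omega_c}{2a_c}\ge\frac{\Delta}{12}.$$

If in addition $a_c\le\epsilon\omega_c/2$, then $u$ is unbounded along every solution.

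*Proof:* All estimates are for sufficiently large $t$ and $k$. By (4), $\zeta=O(\omega_c\epsilon)$. Hence $x=O(1)$, $\eta_k=O(\omega_c\epsilon^2)$ and $\dot z=M\zeta=O(\omega_c\epsilon)$. From (3) we get $\dot u=O(\omega_c\epsilon)$ and $\ddot u=O(\omega_c^2\epsilon)$, and so $\ddot r=O(\omega_c^2\epsilon)$.

The derivative $\dot z$ solves (1) with input $\dot r$. Thus (2) gives $\dot z=G\dot r+O(\omega_c^2\epsilon)$, where $Gr=(J(u),J(u),u_1,-u_1)$. By (1),

$$\tfrac12(x_1+x_2)=J(u)-\tfrac12(\dot x_1+\dot x_2),\qquad \tfrac12(x_1-x_2)=\dot\lambda_1.$$

Adding these identities, we obtain

$$\tilde x_1=\dot u_1-\nabla J(u)^T\dot u+O(\omega_c^2\epsilon).$$

On $I_k$, with $p=\hat u(kT)$, we have $u=p+O(\epsilon)$ by (5), and therefore

$$\dot u_j=a_c\omega_j\cos(\omega_jt)-\epsilon\omega_cJ(p)\nu_j+O(\omega_c\epsilon^2).$$

By orthogonality,

$$b_1=-\pi\epsilon^2\omega_cJ(p)\big(1-\partial_1J(p)\big)+O(\omega_c\epsilon^3+\omega_c^2\epsilon^2).$$

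Since $\Gamma=\pi I$, (6) gives, for small $\delta_0$,

$$\begin{aligned}
p_1^+-p_1&=\pi\epsilon\Big[\epsilon\omega_cJ(p)\big(1-\partial_1J(p)\big)-a_c\partial_1J(p)+O(\epsilon^2+\omega_c^2\epsilon)\Big]\\
&\ge\pi\epsilon\Big[\tfrac38\epsilon\omega_c-\tfrac12a_c\min(1,|p|)\Big].
\end{aligned}$$

So $p_1^+-p_1\ge\pi\epsilon^2\omega_c/8$ whenever $a_c\min(1,|p|)\le\epsilon\omega_c/2$.

Note that $u(kT)=p$, because $\phi=0$. If $a_c\le\epsilon\omega_c/2$, the increase occurs in every late period, and $u_1(kT)\to\infty$. In general, if $|u(kT)|\le\epsilon\omega_c/(2a_c)$ held for all large $k$, the same divergence would follow, a contradiction. Lastly, $\Delta\le(2\epsilon/a_c)(3\omega_c)$. ■

For $\omega_c\le\delta_0$, every rectangle $(0,\epsilon^*)\times(0,a_c^*)$ therefore contains parameters for which all solutions are unbounded. This refutes the printed statement. The proposition also shows that the factor $1+\epsilon/a_c$ in $\Delta$ is optimal up to a constant.

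### B. The Initial Consensus State

Any $f$ satisfying Assumption 2 can be given compact support without changing it near $u^*$. For such utilities and $\phi=0$, no single choice of parameters serves all initial consensus states.

**Proposition 2:** Let Assumption 1 hold, let $f$ be $C^2$ with compact support, and let $\phi=0$. Fix $\omega_c,\epsilon,a_c$ and $\hat u(0)$. If $x(0)=s\mathbf 1$ and $\lambda(0)=0$, then $\liminf_{t\to\infty}|u(t)|$ tends to infinity as $s\to\infty$.

*Proof:* Here constants may depend on the fixed quantities, but not on $s$ or $t$. Since $M(\mathbf 1,0)=-(\mathbf 1,0)$, $M$ is Hurwitz and $f$ is bounded, we have $z(t)=se^{-t}(\mathbf 1,0)+O(1)$. At $t_s=\log s$, this and (3) give

$$z(t_s)=O(1),\qquad u_1(t_s)=-\frac{\epsilon\omega_cK_1\omega_1}{1+\omega_1^2}\,s+O(\log s).$$

After $t_s$, for as long as $u$ stays outside the support of $f$, the state $z$ decays exponentially and hence $u(t)-u(t_s)=O(1)$. For large $s$ the action thus never returns to the support, and it remains within $O(1)$ of $u(t_s)$. ■

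### C. The Consensus Gain

The hypothesis printed in [1] is $\frac12\rho\lambda_{\min}(L_P+L_P^T)<1$, from which positive definiteness of $Q+Q^T$ is inferred. This inference is not valid. For $\rho\ge0$, the correct inequality is $-\frac12\rho\lambda_{\min}(L_P+L_P^T)<1$.

To see that the printed hypothesis is insufficient, modify (12) by taking $L_P=L_I$, $\rho=-2$ and $f_1=f_2=J$. The hypothesis then reads $0<1$. However, $y=(x_1-x_2)/2$ satisfies $\ddot y-\dot y+y=0$, while $x_1+x_2$ stays bounded. If $y(0)\ne0$, integrating (3) shows that $\hat u_1(t)$ equals $e^{t/2}$ times a nonzero trigonometric polynomial, plus $O(1+t)$. So $u$ is unbounded for every choice of the parameters.

Positive definiteness of $Q+Q^T$ was used only to show that $M$ is Hurwitz. Theorem 1 and Corollary 1 therefore hold whenever $\operatorname{rank}L_I=n-1$ and (1) is exponentially stable on $\mathcal S$.

## V. Conclusion

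Local convergence of collaborative extremum seeking follows from an a priori bound on the consensus error, a Taylor expansion over one period, and the contraction property of gradient descent. The argument proves the theorem of [1] with three necessary corrections, and gives an exponential rate of at least a constant times $\epsilon a_c\omega_c$.

Like [1, Theorem 2], our results concern the scheme without the low-pass and high-pass filters used in the simulations of [1]. We have not examined whether those filters remove the restriction on $\epsilon/a_c$.
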